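\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rs}{\rho_{\mathrm{Sh}}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{The Capacity of Shunting Inhibition for Random\\ Rank-Order Codes under Log-Concave Jitter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rank-order codes are commonly assumed to be read by threshold neurons that are desensitized, spike after spike, by shunting inhibition. We ask how much of a noisy code this circuit can recover. For $n$ equally spaced spikes with independent log-concave jitter, uniformly random patterns, and one noiseless threshold neuron per pattern, we find the exact exponent $\rho$ at which $n!\,e^{-n\rho}$ patterns can be recognized. The optimal weights are explicit, and geometric desensitization is best among all slowly varying laws. As the spike spacing tends to zero, the gap between the best monotone desensitization law and Shannon capacity, in bits per neuron, vanishes if and only if the jitter is Gaussian, log-gamma, or exponential.
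\end{abstract}

\section{Introduction}
Rank-order coding was proposed to explain how sensory systems can act on a single wave of spikes~\cite{TG,TDV}. The proposal has two parts. The first is a code: $n$ neurons can fire in $n!$ orders. The second is a decoder: feed-forward shunting inhibition scales the $k$th incoming spike by $\beta^k$, so that a threshold neuron becomes sensitive to the order of its inputs. This decoder has been used in models of orientation selectivity~\cite{Del}, and the same geometric weighting appears in associative memories~\cite{Fur}.

Alsolami and Fukai~\cite{AF} studied the code under temporal noise. They computed its Shannon capacity for up to four neurons with exponential delays and found a trade-off between information rate and efficiency. They described the shunting circuit, but their analysis assumes a receiver that identifies every arrival order. The circuit is far more restricted. To tolerate jitter, a neuron must lower its threshold, and it then responds to a whole half-space of orders. It is not clear that such neurons can come close to the Shannon capacity.

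Earlier studies of the decoder do not settle this question. Bonilla et al.~\cite{Bon} compared particular weights and desensitization laws by a discriminability index. Rank-order memories have been evaluated by simulation~\cite{Fur,Bose}. The capacity of the tempotron~\cite{RMS} concerns random dichotomies learned by a single neuron. Codes for rank modulation~\cite{BM,TS} are designed for worst-case errors and unrestricted decoders. The closest theory is that of mismatched decoding with random codes~\cite{MKLS,Sca}, notably Lapidoth's theorem that nearest-neighbor decoding of a Gaussian codebook treats additive noise as if it were Gaussian~\cite{Lap}. In that theory the decoding metric is fixed in advance. Here every neuron may be trained on the entire codebook, and the noise is a permutation with dependent coordinates.

In this paper we determine the large-$n$ capacity of the circuit for random patterns, at every spike spacing and for every log-concave jitter. The optimal weights are concave in the firing order. The customary weights are convex, and for fixed $\beta$ they carry vanishing information per neuron as soon as spikes can swap. We then show that, for closely spaced spikes, the circuit reaches the Shannon capacity for exactly three families of log-concave jitter. Both noise models of~\cite{AF} are among them.

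\section{Methods}
Information is measured in nats unless bits are stated. A \emph{pattern} is a permutation $x\in S_n$, in which presynaptic neuron $i$ is due to fire at time $\alpha x(i)$. We label spikes by their intended position. Spike $j$ arrives at
\[
Z_j=j\alpha+N_j ,
\]
where the $N_j$ are independent with a common log-concave density $f$ and differential entropy $h(f)$. Such a density has exponentially bounded tails. Let $r(j)$ be the rank of $Z_j$, and let $P$ be the law of $r$. The received ranks are $y=r\circ x$, and the Shannon capacity is $C=\ln n!-H(P)$~\cite{AF}.

Desensitization is described by a \emph{gain profile} $g_1\ge\dots\ge g_n$. A postsynaptic neuron with real weights $w_i$ and threshold $\theta$ fires when
\begin{equation}\label{eq:fire}
\sum_{i} w_i\,g_{y(i)}\ge\theta .
\end{equation}
The orders satisfying \eqref{eq:fire} form its \emph{firing set}. Adding a constant to all weights or all gains only shifts the threshold, so both may be taken nonnegative.

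The circuit stores $M$ independent uniform patterns in $M$ neurons that share one gain profile. A pattern is chosen uniformly and sent. An error occurs unless its neuron fires and all others stay silent. Weights and thresholds may depend on all $M$ patterns. Let $P_e(M,g)$ be the smallest error probability, averaged over the patterns. For a sequence of profiles $g$, one for each $n$, define the \emph{redundancies}
\[
\rho(g)=\inf\bigl\{\rho>0:\ P_e(\lceil n!\,e^{-n\rho}\rceil,g)\to0\bigr\},\qquad
\rs=\lim_{n\to\infty}\frac{H(P)}{n},
\]
with $\inf\emptyset=\infty$. The efficiency of the circuit is thus $\frac1n\ln n!-\rho(g)$ nats/neuron. No codebook and decoder have redundancy below $\rs$ (Lemma~\ref{lem:sh}). We call $\rho(g)-\rs$ the \emph{loss}.

Write $\Delta_k=g_k-g_{k+1}$. A profile is \emph{geometric} with factor $\beta>0$ if $\Delta_k$ is a positive multiple of $\beta^k$. For $\beta<1$ this is the usual law $g_k=\beta^k$. For $\beta=1$ the profile is linear, and for $\beta>1$ it is concave.

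More generally, let $\mathcal I\subset(0,\infty)$ be compact. Strictly decreasing profiles are \emph{slowly varying in} $\mathcal I$ if the ratios $\beta_k=\Delta_{k+1}/\Delta_k$ satisfy
\begin{equation}\label{eq:slow}
\sum_k \operatorname{dist}(\beta_k,\mathcal I)+\sum_k|\beta_{k+1}-\beta_k|=o(n).
\end{equation}
Linear profiles, power laws, and geometric profiles whose factor tends to $1$ with $n$ are slowly varying in $\{1\}$.

\section{Results}
\noindent\textbf{Capacity of the circuit.} Let
\[
\phi_\beta(d)=\frac{\beta}{(1-\beta)^2}\bigl(\beta^d-1-d\ln\beta\bigr),\qquad \phi_1(d)=\frac{d^2}{2},
\]
and define a ball of permutations and its growth rate by
\[
\mathcal B_n(u)=\Bigl\{\sigma\in S_n:\sum_j\phi_\beta(\sigma(j)-j)\le nu\Bigr\},\qquad
s_\beta(u)=\lim_{n\to\infty}\frac{\ln|\mathcal B_n(u)|}{n},\qquad s_\beta(\infty)=\infty .
\]
In the two-sided sequence $(Z_j)_{j\in\mathbb Z}$, spike $0$ is displaced by
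\[
D=\#\{j>0:Z_j<Z_0\}-\#\{j<0:Z_j>Z_0\}
\]
positions. Set $\psi(\beta)=s_\beta\bigl(\E\,\phi_\beta(D)\bigr)$. From now on, $w_j$ denotes the weight of the input that is $j$th in the neuron's own pattern.

\begin{theorem}\label{thm:cap}
Let $f$ be log-concave and $\alpha>0$.

(a) The geometric profile with factor $\beta$ has $\rho(g)=\psi(\beta)$. Every redundancy above $\psi(\beta)$ is achieved with a common threshold and the \emph{reciprocal weights} $w_j-w_{j+1}\propto\beta^{-j}$. For $\beta<1$ these are
\begin{equation}\label{eq:recip}
w_j=1-\beta^{\,n-j}.
\end{equation}

(b) If $g$ is slowly varying in $\mathcal I$, then $\rho(g)\ge\inf_{\beta\in\mathcal I}\psi(\beta)$.
\end{theorem}

The proof is in Appendices~\ref{app:cuts}--\ref{app:conv}. For given $\beta$, the noise matters only through one moment of $D$. Each neuron needs to know only its own pattern, since joint training does not improve the exponent. Part (b) gives a reason for the geometric law: no slowly varying profile improves on it.

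\medskip\noindent\textbf{The customary weights fail.} Swapping spikes $j$ and $j+1$ lowers the potential by $(w_j-w_{j+1})\Delta_j$. Reciprocal weights make this cost the same for every $j$. The familiar choices $w_j=\beta^j$ and $w_j=n-j$ make early swaps far more costly than late ones. A threshold that forgives the first swap is then blind to almost all of the pattern.

\begin{theorem}\label{thm:fail}
Fix $\beta<1$ and $\alpha$, and suppose that $\Pr(Z_2<Z_1)>0$. Let $g_k=\beta^k$, and let all neurons use the same strictly decreasing convex sequence $w_1,\dots,w_n$. For any patterns and thresholds, a vanishing error probability forces $\ln M=O(\ln^2 n)$.
\end{theorem}

See Appendix~\ref{app:fail}. Under exponential delays $\psi(\beta)$ is finite for every $\beta<1$ (Appendix~\ref{app:exp}). Changing only the weights to \eqref{eq:recip}, with a suitable threshold, therefore raises the information from $O(\ln^2n)$ to $\ln n!-O(n)$.

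\medskip\noindent\textbf{Exponential delays.} For the main noise model of~\cite{AF}, the circuit can be compared with the Shannon capacity at every finite $n$.

\begin{theorem}\label{thm:exp}
Let the jitter be exponential with rate $\lambda$, and let $\lambda\alpha\le1$ and $0<\epsilon<1$. Take $\beta=e^{-\sqrt{\lambda\alpha}}$ and the weights \eqref{eq:recip}. Set the threshold so that the neuron storing $x$ fires exactly when
\begin{equation}\label{eq:test}
\sum_i\beta^{\,y(i)-x(i)}\le\frac{n\sqrt{\lambda\alpha}}{\epsilon}\,e^{1+1/\sqrt{\lambda\alpha}} .
\end{equation}
Then $M$ random patterns have mean error probability at most $2\epsilon$ whenever
\[
\frac{\ln M}{n}\le\frac Cn-\Bigl(6+\ln\frac1\epsilon\Bigr)\sqrt{\lambda\alpha}-\frac{e}{n\lambda\alpha}-\frac1n\ln\frac1\epsilon .
\]
\end{theorem}

The gap to $C/n$ vanishes throughout the range $1/n\ll\lambda\alpha\ll1$. As $n\to\infty$, this range contains the spacing that maximizes the information rate of~\cite{AF}. Appendix~\ref{app:exp} proves both the theorem and this fact.

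\medskip\noindent\textbf{When is the circuit as good as an ideal receiver?} Shift the jitter so that $\E N=0$. For $b\ne0$ with $\E e^{-bN}<\infty$, let $a>0$ be the unique solution of
\[
\ln a-\Gamma'(a)/\Gamma(a)=\ln\E e^{-bN}.
\]
Let $q_b$ be the density of $-(\ln\xi_a-\E\ln\xi_a)/b$, where $\xi_a$ is a gamma variable of shape $a$. Let $q_0$ be the centered Gaussian density with the variance of $N$.

\begin{theorem}\label{thm:dense}
Fix a log-concave $f$.

(a) If $\E e^{-bN}<\infty$, the loss of the geometric profile with $\beta=e^{-b\alpha}$ tends to the relative entropy $\KL(f\|q_b)$ as $\alpha\to0$.

(b) Let $\mathcal L(\alpha)$ be the infimum of the loss over all sequences of nonincreasing gain profiles. If $N$ is an affine image of a Gaussian variable, of $\ln\xi_a$ for some $a$, or of an exponential variable, then $\mathcal L(\alpha)\to0$ as $\alpha\to0$. For every other log-concave jitter, $\liminf_{\alpha\to0}\mathcal L(\alpha)>0$.
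\end{theorem}

The proof is in Appendices~\ref{app:ent} and~\ref{app:dense}. Informally, ranks act as a clock when spikes are close, and the neuron sums products of a function of intended time and a function of arrival time. The log-likelihood has this form when the shifts of $f$ make up a one-parameter exponential family. By a classical result of Dynkin and Ferguson (see~\cite{Fer}), this singles out the Gaussian and log-gamma laws. The exponential law is a limit of the latter. The proof must also exclude every other limit of irregular gains and weights.

For example, under exponential delays $\KL(f\|q_0)=\frac12\ln(2\pi/e)$, or about $0.60$ bits/neuron. By Theorem~\ref{thm:cap}(b), linear and power-law desensitization lose at least this much as $\alpha\to0$, whatever the weights. Tuned geometric desensitization loses nothing in that limit.

\section{Discussion}
The results connect the two parts of the rank-order hypothesis. For many closely spaced spikes with exponential or Gaussian jitter, one layer of threshold neurons attains the efficiency of the ideal receiver in~\cite{AF}. Gaussian jitter is matched by a linear profile. Exponential delays are matched by shunting inhibition with reciprocal weights, in which most synapses are nearly saturated and only the last few are weak.

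The model has limits. The neurons compute exactly, and with the weights \eqref{eq:recip} an adjacent swap changes the potential by an amount of order $\beta^n$. Finite precision would therefore restrict the length of a volley. The converses in Theorems~\ref{thm:cap} and~\ref{thm:dense} concern random patterns and fixed thresholds. Designed codebooks or competition between neurons might reduce a positive loss, although they cannot go below $\rs$. For jitter outside the three families, we have not determined whether a rapidly varying profile can improve on the best geometric one. Theorem~\ref{thm:dense}(b) shows only that it cannot remove the loss.

\appendices
\section{Cuts and Achievability in Theorem~\ref{thm:cap}}\label{app:cuts}
\noindent\textbf{The growth rate.} Concatenating permutations shows that $|\mathcal B_n(u)|$ is supermultiplicative. Hence $s_\beta(u)=\sup_n\frac1n\ln|\mathcal B_n(u)|$, and $s_\beta(u)\to\infty$ as $u\to\infty$. Concatenation also shows that the nondecreasing function $s_\beta$ is concave. For every $t>0$,
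\[
s_\beta(u)\le tu+\ln\sum_{d\in\mathbb Z}e^{-t\phi_\beta(d)} .
\]
So $s_\beta$ is finite and continuous on $[0,\infty)$, with $s_\beta(0)=0$.

\medskip\noindent\textbf{Cuts.} Consider spikes with ranks $\sigma$. Let $I_j(k,l)=1$ if the $k$th latest spike with label $\le j$ arrives after the $l$th earliest spike with label $>j$. Otherwise, or if either spike does not exist, let $I_j(k,l)=0$. The first of these spikes has rank $j-k+1+\sum_lI_j(k,l)$. Therefore
\begin{equation}\label{eq:cut}
F_j(\sigma):=\sum_{i\le j}\bigl(g_i-g_{\sigma(i)}\bigr)=\sum_{k,l\ge1}\Delta_{j+l-k}\,I_j(k,l)\ \ge0 .
\end{equation}
Summation by parts gives
\begin{equation}\label{eq:abel}
\sum_iw_i\bigl(g_i-g_{\sigma(i)}\bigr)=\sum_j(w_j-w_{j+1})F_j(\sigma).
\end{equation}
Put $\eta_j=\sum_{k,l}\beta^{l-k}I_j(k,l)$. With $\Delta_k=\beta^k$ and $w_j-w_{j+1}=\beta^{-j}$, Eq.~\eqref{eq:abel} becomes
\begin{equation}\label{eq:energy}
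\sum_i\phi_\beta(\sigma(i)-i)=\sum_j\eta_j .
\end{equation}
In particular, each $\mathcal B_n(u)$ is a firing set for reciprocal weights.

Adding spikes on either side of a cut can only increase $I_j(k,l)$. Let $\eta_j^{[J]}$ be computed from the $J$ nearest labels on each side. As $J\to\infty$, it increases to the value $\eta_j^\infty$ of the two-sided sequence.

We claim that
\begin{equation}\label{eq:mean}
\E\,\eta_0^\infty=\E\,\phi_\beta(D)=:m_\beta .
\end{equation}
Let $D_i$ be the displacement of spike $i$, which is integrable and distributed as $D$. The sum $\sum_{l-k=d}I_0(k,l)$ equals $\#\{i\le0:i+D_i>d\}$ for $d\ge0$, and $\#\{i>0:i+D_i\le d\}$ for $d\le0$. These have means $\E(D-d)_+$ and $\E(d-D)_+$, and the case $d=0$ gives $\E D=0$. On the integers, the function
\[
z\mapsto\sum_{d\ge0}\beta^d(z-d)_++\sum_{d<0}\beta^d(d-z)_+
\]
vanishes at $0$ and has second difference $\beta^z$. So does $\phi_\beta$. The two functions thus differ by a multiple of $z$, which proves \eqref{eq:mean}.

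\medskip\noindent\textbf{Achievability.} Suppose that every neuron uses the firing set $A$, relabeled by its pattern. The received order is independent of the patterns that were not sent, so
\begin{equation}\label{eq:ach}
P_e\le P(A^c)+M|A|/n! .
\end{equation}
If $m_\beta<\infty$, take $A=\mathcal B_n(m_\beta+\delta)$. By \eqref{eq:energy}, the bound $\eta_j\le\eta_j^\infty$, and the ergodic theorem, $P(A)\to1$. Letting $\delta\to0$ gives $\rho(g)\le\psi(\beta)$.

\section{A Converse for Arbitrarily Trained Neurons}\label{app:decoy}
We compare $r$ with a more widely spread random order $r'$ that no neuron can reliably reject. Call $r'$ a \emph{decoy} if the following hold, conditionally on some $\sigma$-field $\mathcal G$.
\begin{itemize}
\item[(D1)] There are known disjoint groups of labels, each occupying a known set of ranks, and the ranks of all other labels are known. These data are the same for $r$ and $r'$. The arrangements within the groups $G$ are independent, with laws $p_G$ for $r$ and $p'_G$ for $r'$.
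\item[(D2)] Each label in $G$ has the same mean gain under $p_G$ and $p'_G$.
\item[(D3)] For all weights, the centered contribution $X_G$ of a group to the potential satisfies $X_G^2\le\kappa\,\E X_G^2$ almost surely, under each of the two laws. Here $\kappa$ is a constant independent of $n$.
\end{itemize}
A law whose nonzero probabilities are all at least $1/\kappa$ satisfies (D3).

\begin{lemma}\label{lem:decoy}
Suppose that there are decoys $r'$ and events $E_n$ with $\Pr(E_n)\to1$ and $\max_\sigma\Pr(r'=\sigma,E_n)\le e^{-n\rho_0+o(n)}$. Then $\rho(g)\ge\rho_0$.
\end{lemma}

\begin{proof}
\emph{One neuron.} Condition on $\mathcal G$ and put $X=\sum_GX_G$. Under either law, $\E X^4\le(\kappa+3)(\E X^2)^2$. H\"older's inequality gives $(\E|X|)^2\ge\E X^2/(\kappa+3)$. Since $\E X_+=\E X_-=\frac12\E|X|$, the Cauchy--Schwarz inequality shows that $X\ge0$ and $X\le0$ each have probability at least $c=1/(4\kappa+12)$.

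By (D2), $r$ and $r'$ have the same mean potential. If it is below threshold, the neuron misses $r$ with probability at least $c$. Otherwise it fires for $r'$ with probability at least $c$. Averaging over $\mathcal G$, the measure $\nu(\cdot)=\Pr(r'\in\cdot\,,E_n)$ satisfies
\begin{equation}\label{eq:one}
\nu(A)\ge c-P(A^c)-o(1)
\end{equation}
uniformly over all firing sets $A$.

\emph{The layer.} Let $M=\lceil n!\,e^{-n\rho}\rceil$ with $\rho<\rho_0$. Let $P_m$ and $\nu_m$ be the images of $P$ and $\nu$ under $\sigma\mapsto\sigma\circ x_m$, and let $\mu$ be uniform on $S_n$. Split the indices into $n^4$ fixed teams of nearly equal size. With probability tending to one, the patterns have the following two properties.

First, for every team $T$ and every $U\subset S_n$,
\begin{equation}\label{eq:cover}
\bar\nu_T(U):=\frac1{|T|}\sum_{m\in T}\nu_m(U)\le\mu(U)+o(1).
\end{equation}
This is a soft-covering estimate in the spirit of~\cite{Wyn}. Each $\bar\nu_T(y)$ has mean at most $1/n!$ and variance at most $\max\nu/(|T|\,n!)$. So $\sum_y(\bar\nu_T(y)-\mu(y))_+$ has mean at most $(n!\max\nu/|T|)^{1/2}$. This is exponentially small, even after summing over the teams.

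Second, for every union $U$ of at most $2M/n^4$ firing sets,
\begin{equation}\label{eq:vc}
\mu(U)\le\frac1M\sum_mP_m(U)+n^{-1/4}.
\end{equation}
Half-spaces in $\mathbb R^n$ have VC dimension $n+1$. By Sauer's lemma~\cite{Sau}, there are at most $(n!+1)^{n+1}\le e^{n^3}$ firing sets, and hence at most $e^{2M/n}$ such unions. By Hoeffding's inequality, each violates \eqref{eq:vc} with probability at most $e^{-2M/\sqrt n}$.

Now take any weights and thresholds, with error probability $\epsilon$. Some team $T$ has mean miss probability at most $\epsilon$. Let $U$ be the union of its firing sets. By \eqref{eq:one}, $\bar\nu_T(U)\ge c-\epsilon-o(1)$. For $m\notin T$, an output in $U$ is an error, so $\frac1M\sum_mP_m(U)\le\epsilon+o(1)$. Equations \eqref{eq:cover} and \eqref{eq:vc} give $\epsilon\ge c/2-o(1)$.
\end{proof}

\section{The Converse in Theorem~\ref{thm:cap}}\label{app:conv}
It suffices to prove (b), since $\mathcal I=\{\beta\}$ then completes (a). Fix $0<\rho_0<\inf_{\mathcal I}\psi$. If no such $\rho_0$ exists, there is nothing to prove.

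\medskip\noindent\textbf{Constants.} For each $\beta\in\mathcal I$, choose $0<u<m_\beta$ and $L$ with $|\mathcal B_L(u)|\ge e^{L\rho_0}$. By \eqref{eq:mean}, choose $J$ and $\zeta>1$ with $\E\eta_0^{[J]}>\zeta^2u$. Choose an open interval $O\ni\beta$, with compact closure in $(0,\infty)$, such that a stretch of gains with all ratios in $O$ satisfies
\begin{equation}\label{eq:near}
\zeta^{-1}\beta^d\le\Delta_{j+d}/\Delta_j\le\zeta\beta^d\qquad\text{for }|d|\le\max(J,L).
\end{equation}
Keep finitely many of these intervals that cover $\mathcal I$, together with their constants. Take $K$ large, and then $\ell$ much larger.

\medskip\noindent\textbf{Groups.} Divide time into windows $(k\ell\alpha,(k+1)\ell\alpha]$. The \emph{core} of window $k$ consists of the labels $j$ with $K<j-k\ell\le\ell-K$. Call the window \emph{regular} if it receives its whole core and no label outside $-K<j-k\ell\le\ell+K$. In the two-sided sequence, this fails with probability at most
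\[
\delta_K=4\sum_{i\ge K}\Pr(|N|\ge i\alpha),
\]
which tends to $0$ as $K\to\infty$. A regular window with $0\le k<\lfloor n/\ell\rfloor$ stays regular when the labels outside $\{1,\dots,n\}$ are removed.

The spikes of a window occupy consecutive ranks. They form a group if the window is regular and the gain ratios on these ranks lie in a single one of our intervals. By the Lebesgue number lemma, each window failing the second condition contributes a fixed positive amount to \eqref{eq:slow}. There are therefore $o(n)$ such windows. By the ergodic theorem, there are at least $(1-\delta_K-o(1))n/\ell$ groups with probability tending to one.

Let $\mathcal G$ record the window of every spike and the times of all spikes outside the groups. Given $\mathcal G$, the grouped spikes are independent, each conditioned to lie in its window. This gives (D1). Only finitely many laws $p=p_G$ occur, so they satisfy (D3). Fix a group, and renumber its labels and its ranks from $1$.

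Log-concavity gives
\[
f(z-t)f(z'-t')\ge f(z'-t)f(z-t')\qquad(t<t',\ z<z').
\]
Hence exchanging an inverted pair of labels never lowers $p$, as observed by Savage~\cite{Sav}. In particular, the vector $v$ of mean gains under $p$ is nonincreasing.

\medskip\noindent\textbf{A widely spread law.} Remove $J$ labels from each end of the core. Cut the rest into consecutive blocks of length $L$, with a uniformly random offset. Permute each complete block by an independent uniform element of $\mathcal B_L(u)$, and leave all other labels in place. Call the resulting law $p^0$. Its probabilities are at most $e^{-(\ell-K_1)\rho_0}$, where $K_1=2K+2\max(J+L)$ does not depend on $\ell$.

Consider a cut $j$ inside the trimmed core. Averaging \eqref{eq:energy} over the offset gives $\E_{p^0}\eta_j\le u$. Under $p$, the $2J$ spikes around the cut have their original law, conditioned on an event of probability at least $1-\delta_K$. Since $\eta_j^{[J]}$ is bounded, $\E_p\eta_j^{[J]}\ge\zeta^2u$ for $K$ large. By \eqref{eq:cut} and \eqref{eq:near},
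\[
\E_{p^0}F_j\le\zeta u\Delta_j\le\zeta^{-1}\Delta_j\,\E_p\eta_j^{[J]}\le\E_pF_j .
\]
At every other cut, $F_j=0$ under $p^0$.

Thus each partial sum of the mean gain vector $v^0$ of $p^0$ is at least the corresponding partial sum of $v$, and the totals agree. As $v$ is nonincreasing, $v^0$ majorizes $v$. A majorized vector is a convex combination of permutations of the majorizing vector~\cite{MOA}. So some mixture $p^1$ of relabeled copies of $p^0$ has mean gain vector exactly $v$. Put
\[
p'=(1-e^{-\ell\rho_0})\,p^1+e^{-\ell\rho_0}p .
\]
This law satisfies (D2), and its probabilities are at most $2e^{-(\ell-K_1)\rho_0}$.

\medskip\noindent\textbf{Condition (D3) for $p'$.} Call a cut \emph{live} if $\E_pF_j>0$. By (D2), $F_j=0$ almost surely under $p'$ at all other cuts. Let $S$ be the maximum of $|w_j-w_{j+1}|\Delta_j$ over live cuts. The $\Delta_j$ in a group are within a constant factor of each other. So \eqref{eq:cut} and \eqref{eq:abel} give $|X_G|\le c_1S$, with $c_1$ independent of $n$.

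At a live cut $j$, take an order in the support of $p$ with $F_j>0$. Sort the labels on each side of the cut. Then undo the inversions across the cut one at a time. The last two orders reached are the transposition $(j,j+1)$ and the identity, and $p$ never decreases along the way. Both orders therefore have $p'$-probability bounded below. Their potentials differ by $|w_j-w_{j+1}|\Delta_j$. Hence $\E_{p'}X_G^2\ge c_2S^2$ with $c_2>0$ independent of $n$, and (D3) follows.

Lemma~\ref{lem:decoy} now gives
\[
\rho(g)\ge(1-\delta_K)\,\frac{(\ell-K_1)\rho_0-\ln2}{\ell}.
\]
Let $\ell\to\infty$, then $K\to\infty$, and finally $\rho_0\to\inf_{\mathcal I}\psi$. \qed

\section{Proof of Theorem~\ref{thm:fail}}\label{app:fail}
Scale the weights so that $w_1-w_2=1$. Convexity gives $0\le w_j-w_{j+1}\le1$. A neuron fires when its \emph{deficit}, the quantity \eqref{eq:abel}, is at most some tolerance. If $Z_2<Z_1$, the deficit is at least $d_0=\beta-\beta^2$.

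Choose $K_0$ and $K=O(\ln n)$ such that
\[
\sum_{j>K_0}\sum_{i>j}\beta^{i/2}<\frac{d_0}2,\qquad n\sum_{i>K}\beta^{i/2}<\frac{d_0}2 .
\]
Fix $z$ in the interior of the support of $f$. Let $E$ be the event that $|N_i-z|<\alpha/3$ for $i\le2K_0$, and $|N_i-z|<i\alpha/3$ for all larger $i$. Since $\E|N|<\infty$, its probability is at least some $c_0>0$ for all $n$.

On $E$, the first $K_0$ spikes are in place, and spike $i$ follows all spikes with labels at most $i/2$. Thus $r(i)>i/2$ and $F_j\le\sum_{i>j}\beta^{i/2}$. The correct neuron has deficit below $d_0/2$. Any neuron whose pattern starts with the same $K$ inputs has a potential within $d_0/2$ of the correct one, and so has deficit below $d_0$.

Call a pattern \emph{good} if its error probability is below $\min\{c_0,\Pr(Z_2<Z_1)\}$. Its neuron must have tolerance at least $d_0$. Two good patterns therefore cannot start with the same $K$ inputs. If the mean error vanishes, at least half of the patterns are eventually good. Hence $M\le2n^K$. \qed

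\section{Entropy Estimates}\label{app:ent}
The first lemma uses the random-order argument from Radhakrishnan's proof of Bregman's theorem~\cite{Rad}; see~\cite{CK} for a weighted version. We use twice that a nonnegative unimodal function $q$ satisfies $\alpha\sum_{d\in\mathbb Z}q(z+\alpha d)\le\int q+\alpha\max q$.

\begin{lemma}\label{lem:breg}
Let $q>0$ be unimodal, with $\int q\le1$ and $\alpha\max q\le\delta$. Put $\omega(\delta)=(2+\delta)\ln(1+\delta)-\delta\ln\delta$. Every random $\sigma\in S_n$ satisfies
\[
\frac{H(\sigma)}n\le-\frac1n\sum_j\E\ln q\bigl(\alpha(\sigma(j)-j)\bigr)-\ln\alpha-1+\omega(\delta).
\]
\end{lemma}

\begin{proof}
Let $p(d)=\alpha q(\alpha d)/(1+\delta)$, so that $\sum_dp(d)\le1$ and $p\le\delta$. Draw independent uniform $T_j\in[0,1]$. Visit the labels in decreasing order of $T_j$, and give label $j$ an unused rank $k$ with probability proportional to $p(k-j)$. Given $T$, this produces $\sigma$ with probability
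\[
Q_T(\sigma)=\prod_j\frac{p(\sigma(j)-j)}{W_j},\qquad W_j=\sum_{i:\,T_i\le T_j}p(\sigma(i)-j).
\]
We have $H(\sigma)\le-\E\ln Q_T(\sigma)$ and $\E[W_j\mid\sigma,T_j]\le\delta+T_j$. Jensen's inequality gives
\[
\E\ln W_j\le\int_0^1\ln(\delta+t)\,dt=(1+\delta)\ln(1+\delta)-\delta\ln\delta-1.\qedhere
\]
\end{proof}

Write $\chi_b(z)=(e^{-bz}-1+bz)/b^2$ and $\chi_0(z)=z^2/2$.

\begin{lemma}\label{lem:disp}
Let $\E N=0$. As $\alpha\to0$, we have $\alpha D\to N_0$ in $L^2$. If $\E e^{-bN}<\infty$, then also $\E\chi_b(\alpha D)\to\E\chi_b(N)$.
\end{lemma}

\begin{proof}
Given $N_0=z$, the two counts defining $D$ are sums of independent Bernoulli variables. After multiplication by $\alpha$, their means lie within $\alpha$ below $\E(z-N)_+$ and $\E(N-z)_+$. So $Y=\alpha D-z$ has conditional mean in $[-\alpha,\alpha]$. Its conditional variance is at most
\[
v=\alpha\int\Phi(1-\Phi)+\alpha^2/4=O(\alpha),
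\]
where $\Phi$ is the distribution function of $N$. This proves the first claim and the case $b=0$. For $|b|\alpha\le1$, Jensen's inequality and the bound $e^t\le1+t+t^2$ for $|t|\le1$ give
\[
e^{-|b|\alpha}\le\E[e^{-bY}\mid N_0]\le e^{|b|\alpha+b^2v}.\qedhere
\]
\end{proof}

We also need a volume bound. Let a random vector $Z'\in\mathbb R^n$ have density $\pi$ and ranks $r'$. Let $E_n$ be the event that $\pi(Z')\le e^{-nh}$ and all coordinates lie in $[-\sqrt n,n\alpha+\sqrt n]$. Then, for every $\sigma$,
\begin{equation}\label{eq:vol}
\Pr(r'=\sigma,E_n)\le e^{-nh}\,\frac{(n\alpha+2\sqrt n)^n}{n!}=e^{-n(h-\ln\alpha-1)+o(n)} .
\end{equation}

\begin{lemma}\label{lem:sh}
The limit $\rs$ exists and is finite. Any codes and decoders with vanishing error have $\ln M\le\ln n!-n\rs+o(n)$. Moreover, $\rs\ge h(f)-\ln\alpha-1$, and the difference tends to $0$ as $\alpha\to0$.
\end{lemma}

\begin{proof}
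The relative orders within disjoint blocks of labels are independent functions of $r$. So $H(P)$ is superadditive in $n$, and the limit exists. Its lower bound follows from \eqref{eq:vol} with $Z'=Z$ and any $h<h(f)$, since then $\Pr(E_n)\to1$.

For the upper bound, take $\E N=0$. Put $V=-\ln f$ and $V_K(z)=\inf_t\{V(t)+K|z-t|\}$. This function is convex, $K$-Lipschitz, and at most $V$. By dominated convergence, $\int e^{-V_K}\to1$ as $K\to\infty$. The difference between $r(j)-j$ and $D_j$ comes only from inversions with labels outside $\{1,\dots,n\}$, so $\frac1n\sum_j\E|r(j)-j-D_j|\to0$. Lemma~\ref{lem:breg}, with the density $q\propto e^{-V_K}$, yields
\[
\rs\le h(f)+K\,\E|\alpha D-N_0|+\ln\int e^{-V_K}-\ln\alpha-1+\omega(\alpha\max q).
\]
This is finite. Let $\alpha\to0$ and then $K\to\infty$.

Finally, $P(r)$ is at most the product of the probabilities of its relative orders in consecutive blocks. For long blocks, the law of large numbers gives $P(r)\le e^{-n(\rs-\delta)}$ with probability tending to one. Disjoint decoding sets thus have mean success probability at most $o(1)+n!\,e^{-n(\rs-\delta)}/M$, for every $\delta>0$.
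\end{proof}

\section{Proof of Theorem~\ref{thm:exp}}\label{app:exp}
Choose units with $\lambda=1$, and put $b=\alpha^{-1/2}\ge1$. Let $A$ be the firing set \eqref{eq:test} for the identity pattern.

\medskip\noindent\textbf{Misses.} We have $j-r(j)\le\#\{i<j:Z_i>Z_j\}$. Given $N_j=z$, this count is a sum of independent Bernoulli variables with total mean at most $e^{-z}/\alpha$. For $t\ge0$,
\[
\E\bigl[e^{t(j-r(j))}\mid N_j=z\bigr]\le\exp\bigl((e^t-1)e^{-z}/\alpha\bigr).
\]
The same bound holds with $-D$ in place of $j-r(j)$, so $\psi(\beta)<\infty$ for all $\beta<1$. For $t=\sqrt\alpha$, the right side is at most $\exp(1+be^{-z})$. As $e^{-N_j}$ is uniform, $\E\beta^{r(j)-j}$ and $\E\beta^D$ are at most $e^{1+b}/b$. Markov's inequality gives $P(A^c)\le\epsilon$.

\medskip\noindent\textbf{False alarms.} Let
\[
q(z)=\epsilon^{1/b}\exp\bigl(-(z+1)-\epsilon e^{-b(z+1)}\bigr).
\]
This function is log-concave, with $\int q=\Gamma(1+1/b)\le1$ and $\max q\le1$. Displacements sum to zero, so every $\sigma\in A$ satisfies
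\[
-\frac1n\sum_j\ln q\bigl(\alpha(\sigma(j)-j)\bigr)\le1+\frac{e+\ln(1/\epsilon)}b .
\]
Also $\omega(\alpha)\le3\alpha-\alpha\ln\alpha\le3\sqrt\alpha$. Lemma~\ref{lem:breg}, applied to the uniform law on $A$, gives
\begin{equation}\label{eq:size}
\frac1n\ln|A|\le-\ln\alpha+\Bigl(6+\ln\frac1\epsilon\Bigr)\sqrt\alpha .
\end{equation}

\medskip\noindent\textbf{Comparison with $C$.} We use the known bound for exponential delays with a deadline~\cite{RM}, whose proof is short. Let $T=n\alpha$. Let $q^*$ have density $1/(T+e)$ on $[0,T]$ and $e^{1+T-z}/(T+e)$ for $z>T$. By memorylessness, the law of each $Z_j$ has relative entropy $\ln(1+T/e)$ from $q^*$. Independent samples from $q^*$ have a uniform order, so data processing gives
\begin{equation}\label{eq:upper}
\frac Cn\le\ln\Bigl(1+\frac{n\alpha}e\Bigr)\le\ln\frac{n\alpha}e+\frac e{n\alpha}.
\end{equation}
The theorem follows from \eqref{eq:ach}, \eqref{eq:size}, \eqref{eq:upper}, and $n!\ge(n/e)^n$. \qed

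The bound \eqref{eq:size} also holds for $\epsilon=1$, and then $A\supset\mathcal B_n(m_\beta)$. Since $h(f)=1$, Lemma~\ref{lem:sh} gives
\begin{equation}\label{eq:exploss}
\psi\bigl(e^{-\sqrt\alpha}\bigr)-\rs\le6\sqrt\alpha .
\end{equation}

\medskip\noindent\textbf{The rate-maximizing spacing.} The information rate in~\cite{AF} is $R=C/\bar T$, with $\bar T=\E[\max Z_j-\min Z_j]$. We have
\[
\max\{(n-1)\alpha,\ \ln n-1\}\le\bar T\le n\alpha+\ln n+1 .
\]
At $n\alpha=\ln n$, Eqs.~\eqref{eq:ach} and \eqref{eq:size} and Fano's inequality show that $R$ is at least of order $n\ln\ln n/\ln n$. If $n\alpha$ is bounded, \eqref{eq:upper} gives $R=O(n/\ln n)$. If $\alpha$ is bounded away from $0$, then $C\le\ln n!$ gives $R=O(\ln n)$. So the maximizer has $n\alpha\to\infty$ and $\alpha\to0$.

\section{Proof of Theorem~\ref{thm:dense}}\label{app:dense}
\subsection{The Loss of a Geometric Profile}
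Let $Q$ have the log-concave density $q_b$. Then $\E Q=0$ and $\E\chi_b(Q)=\E\chi_b(N)$. Also, $-\ln q_b$ is a positive multiple of $\chi_b$ plus an affine function. Hence $\KL(f\|q_b)=h(q_b)-h(f)$. For $\beta=e^{-b\alpha}$, the function $\phi_\beta(d)$ is a positive multiple of $\chi_b(\alpha d)$.

Apply Lemma~\ref{lem:breg} to the uniform law on $\mathcal B_n(m_\beta)$, with $q=q_b$. By Lemma~\ref{lem:disp}, as $\alpha\to0$,
\[
\psi(\beta)\le-\E\ln q_b(\alpha D)-\ln\alpha-1+o(1)=h(q_b)-\ln\alpha-1+o(1).
\]
For the reverse bound, fix $0<t<1$. Convexity gives $\E\chi_b(tQ)<\E\chi_b(N)$. By Lemma~\ref{lem:disp}, the jitter $tQ$ has a smaller $m_\beta$ than $N$ when $\alpha$ is small, so its $\psi(\beta)$ is no larger. Theorem~\ref{thm:cap} and Lemma~\ref{lem:sh}, applied to $tQ$, give
\[
\psi(\beta)\ge h(q_b)+\ln t-\ln\alpha-1 .
\]
Subtract $\rs$, let $\alpha\to0$, and then let $t\to1$. This proves (a).

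Gaussian and log-gamma densities satisfy $f=q_b$ for some $b$. The exponential law is covered by \eqref{eq:exploss}. Reversing time replaces $N$ by $-N$ and $\beta$ by $1/\beta$, and preserves $\psi$ and $\rs$. This proves the first half of (b). In what follows, $f$ is outside the three families.

\subsection{Three Spikes}
Take intended times $x_1<x_2<x_3$ and arrival times $y_1<y_2<y_3$. Put $f_{il}=f(y_l-x_i)$ and
\[
t_{jk}=\ln\frac{f_{jk}\,f_{j+1,k+1}}{f_{j,k+1}\,f_{j+1,k}},\qquad j,k\in\{1,2\}.
\]

\begin{lemma}\label{lem:config}
The times can be chosen so that no $y_l-x_i$ is an endpoint of the support of $f$, all $f_{il}$ with $|i-l|\le1$ are positive, and one of the following holds:

(i) all $t_{jk}$ are finite and $t_{11}t_{22}\ne t_{12}t_{21}$;

(ii) $t_{12}$ and $t_{21}$ are positive and at least one is infinite.
\end{lemma}

\begin{proof}
Let $V=-\ln f$.

\emph{Case 1: the support is bounded.} Let it have midpoint $z$ and length $3s$. The choice $x_i=is$, $y_l=z+ls$ gives $t_{12}=t_{21}=\infty$.

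\emph{Case 2: the support is a half-line.} After a shift, and after exchanging the roles of $x$ and $y$ if needed, it is $[0,\infty)$. The function $V$ is not affine there, since $f$ is not exponential. Take $x=(-1,0,2s)$ and $y=(s,3s,1/s)$, with $s$ so small that $V$ is not affine on $[3s,1+1/s]$. Then $t_{21}=\infty$, and convexity gives $t_{12}>0$.

\emph{Case 3: the support is $\mathbb R$.} Suppose that (i) never holds. Equally spaced times show that $\delta(z)=V(z+s)-2V(z)+V(z-s)\ge0$ satisfies $\delta(z)^2=\delta(z-s)\delta(z+s)$. So on $s\mathbb Z$ it is either zero or a positive geometric sequence. It cannot be zero, because $V\to\infty$ in both directions. Thus, on $s\mathbb Z$, the function $V$ is a positive multiple of some $\chi_b$ plus an affine function. For $s=1,\frac12,\frac14,\dots$, all parameters are determined by the values on $\mathbb Z$, and so do not depend on $s$. By continuity the formula holds on $\mathbb R$. Then $f$ is Gaussian or log-gamma, a contradiction.
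\end{proof}

Given the three arrival times, their assignment $\tau\in S_3$ has law $p(\tau)\propto\prod_if_{i\tau(i)}$.

\begin{lemma}\label{lem:gain}
There are $c,\delta_0>0$ with the following property. For all times near those of Lemma~\ref{lem:config} and any three nonincreasing gains, some law $p'$ on $S_3$ has the same mean gains as $p$ and satisfies $H(p')\ge H(p)+\delta_0$. All nonzero probabilities of $p$ and $p'$ are at least $c$.
\end{lemma}

\begin{proof}
Scale the two gain differences so that $\Delta_1+\Delta_2=1$. If both vanish, any such pair may be used. Write $[\tau(1)\tau(2)\tau(3)]$ for a unit mass at $\tau$, and put
\begin{align*}
e_{11}&=[213]-[123],& e_{12}&=[312]-[213]-[132]+[123],\\
e_{22}&=[132]-[123],& e_{21}&=[231]-[213]-[132]+[123].
\end{align*}
Adding $e_{jk}$ changes the mean of $F_j$ by $\Delta_k$ and leaves the mean at the other cut unchanged. So the directions $u_j=\Delta_1e_{j2}-\Delta_2e_{j1}$ preserve all mean gains. The derivative of the entropy at $p$ along $e_{jk}$ is $t_{jk}$.

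In case (i), the derivative $\Delta_1t_{j2}-\Delta_2t_{j1}$ along $u_j$ is nonzero for some $j$. We move along $u_j$ or $-u_j$, whichever increases the entropy.

In case (ii), suppose that $t_{21}=\infty$. If $\Delta_2>0$, we move along $-u_2$. This gives positive mass to the impossible assignment $231$ and otherwise involves only assignments of positive probability, so the derivative is $+\infty$. If $\Delta_2=0$, we move along $u_1$, with derivative $t_{12}>0$. When instead $t_{12}=\infty$, we use $u_1$ if $\Delta_1>0$, and $-u_2$ otherwise.

In every case, a small step gives a probability law with strictly larger entropy. The same step along the same $\pm u_j$ works for all nearby times and $(\Delta_1,\Delta_2)$, with the same support. Compactness of the segment $\Delta_1+\Delta_2=1$ gives uniform constants and a measurable choice.
\end{proof}

\subsection{A Loss for Every Gain Profile}
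For small $\alpha$, choose integers $d_1<d_2<d_3$ with $\alpha d_i$ close to $x_i$. A triple $\{j+d_1,j+d_2,j+d_3\}$ meets at most six of its other translates. So for large $n$ we can fix at least $n/8$ disjoint triples of this form in $\{1,\dots,n\}$.

A triple forms a group if its sorted arrival times, shifted by $-j\alpha$, lie in a fixed small neighborhood of $(y_1,y_2,y_3)$. These events are independent. Each has probability at least some $c_0>0$ that does not depend on $\alpha$.

Let $\mathcal G$ record which triples are groups, their sorted times, and the times of all other spikes. Given $\mathcal G$, the assignments $\tau_G$ are independent with the laws $p_G$ above, and the three gains of each group are known. Draw independent assignments $\tau'_G$ from the laws $p'_G$ of Lemma~\ref{lem:gain}. Let $Z'$ be the resulting vector of times. Its order $r'$ is a decoy.

The densities $\pi$ of $Z$ and $\pi'$ of $Z'$ share the factor that describes $\mathcal G$. Hence
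\[
-\ln\pi'(Z')=-\ln\pi(Z)+\sum_G\bigl[\ln p_G(\tau_G)-\ln p'_G(\tau'_G)\bigr].
\]
Given $\mathcal G$, the summands are independent and bounded, with means at least $\delta_0$. With probability tending to one, the right side is at least $n(h(f)+c_0\delta_0/10)$ and all times lie in $[-\sqrt n,n\alpha+\sqrt n]$. Equation~\eqref{eq:vol} and Lemma~\ref{lem:decoy} give
\[
\rho(g)\ge h(f)-\ln\alpha-1+c_0\delta_0/10
\]
for all small $\alpha$ and every sequence of gain profiles. By Lemma~\ref{lem:sh}, $\liminf_{\alpha\to0}\mathcal L(\alpha)\ge c_0\delta_0/10>0$. \qed

\end{document}
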